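# Hybrid Bin-Packing with Unknown Sigmoid Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract—** The hybrid bin-packing problem asks for the fewest operators among whom $N$ tasks with sigmoid utilities can be divided so that no operator, allocating her time optimally, skips a task. We study this problem when the utilities are unknown and can be probed only by trials, in which a set of tasks is handed to an exactly optimizing operator. If a trial reveals only whether some task was skipped, we show that the best approximation factor achievable with $Q$ trials is $\Theta(1+\sqrt{N/\log Q})$, for every $Q$ above a fixed polynomial in $N$. The upper bound is deterministic. The lower bound holds for randomized algorithms and for logistic utilities of only two types. If a failed trial also names one skipped task, then a simple algorithm achieves the factor $10/3$ with at most $N^2$ trials.

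## I. INTRODUCTION

The accuracy of a human decision is commonly modeled as a sigmoid function of the time spent on it [3], [4]. An operator with many decisions to make in a fixed shift may therefore do best by skipping some of them. A supervisor who needs every task examined must divide the tasks so that no operator wishes to skip one. Srivastava and Bullo [1], [2] formulated this as the *hybrid bin-packing problem*. They gave a next-fit algorithm whose approximation factor depends on the sigmoid functions.

Their algorithm uses these functions in only one way: it asks whether the optimal allocation for a given set of tasks skips one of them. A supervisor could answer this question by watching an operator, without knowing her performance curves. In this paper we ask how well such a supervisor can do, and what she needs to observe. For standard bin-packing little is lost by not knowing the sizes, since first fit only tests whether a set fits and has factor $1.7$ [8]. With sigmoid utilities the answer is very different.

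Allocation with known sigmoid utilities has been studied by Ginsberg [5], Ağralı and Geunes [6], and Udell and Boyd [7]. Bei et al. [9] introduce a trial-and-error model in which a failed proposal reveals one violated constraint. Messana et al. [10] study unknown knapsack constraints through a membership oracle. Liu et al. [11] compare one-bit feedback with witness feedback in fair division. Factors of order $\sqrt{N/\log N}$ arise in submodular optimization with a value oracle [12], [13], and our lower bound uses the hidden random set technique of those works. Filling ordinary bins by solving successive knapsack problems is analyzed in [14]. To our knowledge, hybrid bin-packing with unknown utilities has not been studied.

Our contributions, for identical operators who optimize exactly, are the following.

i) If trials reveal only whether a task was skipped, then every algorithm with $Q\ge2$ trials has factor $\Omega(\sqrt{N/\log Q})$, even when two operators suffice.

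ii) A deterministic algorithm has factor $O(1+\sqrt{N/\log Q})$ for every $Q$ above a fixed polynomial in $N$. In comparison, the worst-case factor of next fit is linear in $N$.

iii) If a failed trial names one skipped task, even one chosen adversarially, then the factor $10/3$ is achievable for all sigmoid utilities.

Section II presents the model, and Section III gives conditions under which no task is skipped. Sections IV and V treat the two kinds of feedback. Section VI concludes.

## II. PRELIMINARIES

### A. Sigmoid functions

We call a continuously differentiable $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ *sigmoid* if $f'(0)\ge0$, $\lim_{t\to\infty}f'(t)=0$, and, for some $t^{\rm inf}>0$, the derivative $f'$ is strictly increasing on $[0,t^{\rm inf}]$ and strictly decreasing afterwards. Pew's logistic model $p_0/(1+e^{-(at-b)})$, with $p_0,a,b>0$, is an example. Positive task weights can be absorbed into $f$.

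For $0<y\le f'(t^{\rm inf})$, let $f^\dagger(y)$ be the largest solution of $f'(t)=y$. The function $f^\dagger$ is continuous and decreasing, and it tends to infinity as $y\to0$. The *critical penalty rate* of $f$ is
$$\psi_f=\max_{t>0}\frac{f(t)-f(0)}{t}.\tag{1}$$
This maximum is attained only at $t=f^\dagger(\psi_f)>t^{\rm inf}$. For $0<y\le\psi_f$, the point $f^\dagger(y)$ maximizes $f(t)-yt$ and is the only positive maximizer [1, Lemma 1 and Definition 2]. In particular,
$$f(f^\dagger(y))-f(0)\ge y\,f^\dagger(y),\qquad 0<y\le\psi_f.\tag{2}$$

We call a sigmoid function $g$ *normalized* if $g^\dagger(\psi_g)=1$. Any sigmoid function can be normalized by rescaling time. If $g$ is normalized and $f(t)=w\,g(at)$ with $w,a>0$, then
$$\psi_f=wa\psi_g,\qquad f^\dagger(\psi_f)=1/a.\tag{3}$$

### B. Hybrid bin-packing problem

There are $N\ge2$ tasks, with sigmoid utilities $f_j$ and critical penalty rates $\psi_j$. We take the length of a shift as the unit of time. An operator who is given a nonempty set $A$ of tasks solves the hybrid knapsack problem
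$$\text{maximize }\sum_{j\in A}\big(f_j(t_j)-f_j(0)\big)\quad\text{subject to }\sum_{j\in A}t_j=1,\quad t_j\ge0.\tag{4}$$
Task $j$ is *skipped* if $t_j=0$. The set $A$ is *feasible* if some optimal solution skips no task. A *packing* is a partition of the tasks into feasible sets, called bins. We denote the minimum number of bins by $K^*$.

### C. Trials

In a *trial* on $A$, the operator selects an optimal solution of (4). She may break ties arbitrarily, and differently in different trials. The trial *passes* if she skips no task, and *fails* otherwise. A set that passes is feasible, and singletons always pass.

An algorithm knows $N$ and has access to the utilities only through trials. It has *factor* $\rho$ if, for every instance and every way of breaking ties, it returns a packing with at most $\rho K^*$ bins. A randomized algorithm must do so with probability at least $1/2$.

## III. FEASIBILITY AND THE CRITICAL PENALTY RATE

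We call $f_j^\dagger(y)$ the *size* of task $j$ at rate $y$. For a nonempty set $A$, let $\psi(A)=\min_{j\in A}\psi_j$. For $0<y\le\psi(A)$, define
$$L(A,y)=\sum_{j\in A}f_j^\dagger(y),\qquad L^-(A,y)=\min_{i\in A}\sum_{j\in A\setminus\{i\}}f_j^\dagger(y),$$
and let $L(\emptyset,y)=0$. Thus $L^-$ is the total size without the largest task. Both quantities are nondecreasing in $A$ and nonincreasing in $y$.

The next lemma determines feasibility up to the size of one task. Its first statement is essentially [1, Lemma 7]. The second uses the known fact that an optimal solution places at most one task inside its convex region [5], [6].

**Lemma 1 (Conditions for feasibility):** The following statements hold for every nonempty set $A$.

i) If $L(A,y)\le1$ for some $0<y\le\psi(A)$, then every trial on $A$ passes.

ii) If $A$ is feasible, then $L^-(A,\psi(A))<1$.

*Proof:* For i), choose $\alpha\in(0,y]$ with $L(A,\alpha)=1$. Up to a constant, the objective in (4) equals $\sum_j(f_j(t_j)-\alpha t_j)$. The allocation $t_j=f_j^\dagger(\alpha)$ is admissible and maximizes every term. Hence every optimal solution maximizes every term, and so has $t_j\in\{0,f_j^\dagger(\alpha)\}$. Since the entries sum to one, none is zero.

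For ii), we may assume $|A|\ge2$. Let $t$ be an optimal solution with positive entries. The derivatives $f_j'(t_j)$ then have a common value $\alpha$. Write $p=\psi(A)=\psi_i$, where $i\in A$.

Suppose first that $\alpha\ge p$. For every $j$, we have $t_j\le f_j^\dagger(p)$, and $f_j'>p$ on the interval $(t_j,f_j^\dagger(p))$. If $\sum_{j\ne i}f_j^\dagger(p)\ge1$, then the intervals with $j\ne i$ have total length at least $t_i$. Moving all the time of task $i$ into them gains more than $pt_i$. By (1), it loses at most $pt_i$. This contradicts optimality, so $\sum_{j\ne i}f_j^\dagger(p)<1$.

Suppose now that $\alpha<p$. At most one task has $t_j<t_j^{\rm inf}$, because the objective would be strictly convex along small transfers between two such tasks. Every other task has $t_j>f_j^\dagger(p)$. Summing over all tasks but one gives $L^-(A,p)<1$. ∎

For the analysis of our algorithms, we fix an optimal packing $A_1,\dots,A_{K^*}$ and put $p_k=\psi(A_k)$. Let $e_k$ be a task of $A_k$ with the largest size at rate $p_k$. Lemma 1 gives
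$$L(A_k\setminus\{e_k\},p_k)<1.\tag{5}$$

**Example 2 (Next fit):** Let $g$ be normalized. Give every third task the utility $\epsilon g(Nt)$, where $\epsilon=g'(N)/\psi_g<1$, and give the others the utility $g(Nt)$. By (3) and Lemma 1, the tasks of each type form a feasible set, so $K^*\le2$. The smaller critical penalty rate is $Ng'(N)$, and at this rate a task with utility $g(Nt)$ has size $1$. Hence no set containing three consecutive tasks is feasible. The next-fit algorithm of [1] forms bins of consecutive tasks, so it uses at least $N/2$ bins.

## IV. PACKING WITH ANONYMOUS FEEDBACK

### A. Problem description

Under *anonymous feedback*, the algorithm learns only whether each trial passed. We wish to determine the best factor achievable with at most $Q$ adaptively chosen trials. The tried sets may have any cardinality.

### B. Lower bound

A single task with a low critical penalty rate enlarges all the other tasks in its bin. We use this effect to make two types of task indistinguishable.

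**Theorem 3 (Lower bound):** Fix any normalized sigmoid function $g$. Under anonymous feedback, every randomized algorithm that makes at most $Q$ trials has factor at least
$$\frac14\sqrt{\frac{N}{\ln(3Q+3)}}.$$
The bound is attained on instances with $K^*\le2$ and only two distinct utilities, both of the form $w\,g(at)$.

*Proof:* Let $m=\lceil\sqrt{N\ln(3Q+3)}\,\rceil$. It suffices to prove the bound $N/(2m)$, so we may assume $m<N$. Define
$$f_{\rm fast}(t)=g(Nt),\qquad f_{\rm slow}(t)=\frac{Ng'(N/m)}{m\psi_g}\,g(mt).$$
By (3),
$$\psi_{\rm slow}=Ng'(N/m)=f_{\rm fast}'(1/m)<N\psi_g=\psi_{\rm fast}.$$
A fast task has size $1/N$ at rate $\psi_{\rm fast}$, while both types have size exactly $1/m$ at rate $\psi_{\rm slow}$.

By Lemma 1, a set without slow tasks always passes. A set with a slow task passes if it has at most $m$ tasks, and is infeasible otherwise. Let the slow tasks form a uniformly random set $\Lambda$ of cardinality $m$. Then $K^*\le2$.

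Fix the random choices of the algorithm, and consider its run when all tasks are slow. In this run a set passes exactly when it has at most $m$ tasks. Let $\mathcal C$ consist of the tried sets with more than $m$ tasks, together with one such set from the returned partition, if there is one. Then $|\mathcal C|\le Q+1$, and $\mathcal C$ does not depend on $\Lambda$. For each $A\in\mathcal C$,
$$\mathbb P(A\cap\Lambda=\emptyset)\le(1-m/N)^m\le e^{-m^2/N}\le\frac1{3Q+3}.$$

Thus $\Lambda$ meets every member of $\mathcal C$ with probability at least $2/3$. In that event, the algorithm receives the same answers on the instance defined by $\Lambda$ and returns the same partition. This partition either contains an infeasible set or has at least $N/m$ parts.

By averaging, there is a fixed $\Lambda$ for which the algorithm returns a packing with fewer than $N/m$ bins with probability at most $1/3$. ∎

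Multiplying all utilities by a common positive constant changes no trial. The theorem therefore applies within Pew's model with $p_0\le1$.

### C. Optimal algorithm

It is natural to look for a large bin by local search. The difficulty is that the search may unknowingly admit a task with a low critical penalty rate, and then stop at a small set. We use such a set as a *filter*. Under suitable conditions, once at most two of its tasks are deleted, it accepts many mutually compatible tasks and rejects every task whose rate is too low for them. A second search, restricted to the accepted tasks, then finds a large bin.

Algorithm 1 is the local search. It works within a set $Y$ and always retains a subset $Z\subseteq Y$ with $|Z|\le1$. For nonempty $Y$, it returns a nonempty feasible set. Algorithm 2 builds filters from a pool $P$ and applies them to the set $V\supseteq P$ of unpacked tasks. Algorithm 3 chooses the pools. Its integer parameter $h\ge1$ controls the number of trials.

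**Algorithm 1** Grow$(Y,Z)$

1. Set $B\leftarrow Z$.
2. Try every $C$ with $Z\subseteq C\subseteq Y$, $|C|=|B|+1$, and $|B\setminus C|\le4$.
3. If some $C$ passes, set $B\leftarrow C$ and go to step 2. Otherwise return $B$.

**Algorithm 2** Probe$(P,V)$

1. Set $A\leftarrow$ Grow$(P,\emptyset)$.
2. For every pair $(\ell,A')$ with $\ell\in A'\subseteq A$ and $|A\setminus A'|\le2$, form
$$X=A'\cup\{u\in V\setminus A' : \text{a trial on }A'\cup\{u\}\text{ passes}\}$$
and run Grow$(X,\{\ell\})$.
3. Set $P\leftarrow P\setminus A$. If $P\neq\emptyset$, go to step 1.
4. Return the largest set returned by any of these calls to Grow.

**Algorithm 3** Packing with anonymous feedback

1. Set $V\leftarrow\{1,\dots,N\}$.
2. If $|V|<4h$, go to step 6.
3. For each $\beta=1,\dots,\lfloor|V|/(2h)\rfloor$, form as many disjoint *batches* of $2h\beta$ tasks of $V$ as possible. Divide each batch into $2h$ *blocks* of $\beta$ tasks.
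4. For each batch, and each union $P$ of $h$ of its blocks, run Probe$(P,V)$.
5. Output the largest set returned as a bin, delete it from $V$, and go to step 2.
6. Try every nonempty subset of $V$. Output a partition of $V$ into the fewest sets that passed.

For the analysis, define the *base rate* of task $j$ by
$$\pi_j=\max\{p_k : p_k\le\psi_j\}.$$
Tasks with the same base rate form a *class*, so there are at most $K^*$ classes. Fix a set $V$ and an integer $r\ge2$, and put $\delta=1/(5r)$. We use the following terms for tasks in $V$.

- Task $j$ is *light* if $f_j^\dagger(\pi_j)\le\delta$.
- A *follower* of $\ell$ is a light task $j\ne\ell$ in the class of $\ell$ with $\psi_j\ge\psi_\ell$.
- A task is *good* if it is light and has at least $r+1$ followers. Otherwise it is *bad*.

Every $j\in A_k$ has $\pi_j\ge p_k$. By (5), at most $5r$ tasks of $A_k\cap V$, including possibly $e_k$, are not light. If the light tasks of a class are sorted by decreasing critical penalty rate, only the first $r+1$ can be bad. Consequently,
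$$V\text{ contains at most }7rK^*\text{ bad tasks.}\tag{6}$$

The next two lemmas describe what a filter accepts and what it rejects.

**Lemma 4 (Room for followers):** Let $B\subseteq V$ be feasible with $|B|<r$. Let $\ell\in B$ be light, and suppose $\psi(B)\ge\pi_\ell$. Then there is a set $B'$ with $\ell\in B'\subseteq B$ and $|B\setminus B'|\le2$ whose union with any three or fewer followers of $\ell$ passes every trial.

*Proof:* We measure sizes at the rate $q=\psi(B)\in[\pi_\ell,\psi_\ell]$. Task $\ell$ and its followers have critical penalty rates at least $q$ and sizes at most $\delta$. By Lemma 1, it suffices to obtain $L(B',q)\le1-3\delta$.

If $|B|\le3$, take $B'=\{\ell\}$. Otherwise delete the two largest tasks of $B\setminus\{\ell\}$, and let their sizes be $x_1\ge x_2$. If $x_2\le3\delta$, then
$$L(B',q)\le3\delta r=3/5\le1-3\delta.$$
If $x_2>3\delta$, then $x_1$ is the largest size in $B$. Lemma 1 then gives $L(B',q)=L^-(B,q)-x_2<1-3\delta$. ∎

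**Lemma 5 (Rejection of low rates):** Let $P\subseteq V$, and let Grow$(P,\emptyset)$ return $A$ with $|A|<r$. Let $\ell\in A$ have $\psi_\ell=\psi(A)$, and suppose that $P\setminus A$ contains five light tasks of the class of $\ell$. If $A'\subseteq A$, $|A\setminus A'|\le2$, and $\psi_u<\pi_\ell$, then $A'\cup\{u\}$ is infeasible.

*Proof:* Let $R\subseteq A$ with $|R|\le4$. Replacing $R$ by $|R|+1$ of the five light tasks gives a set that failed in the last iteration of Grow. All its tasks have critical penalty rate at least $\pi_\ell$. By Lemma 1, its total size at that rate exceeds one. Hence
$$L(A\setminus R,\pi_\ell)>1-5\delta=1-1/r.\tag{7}$$
In particular, $|A|\ge5$.

Let $z_1\ge z_2$ be the two largest sizes in $A'$ at rate $\pi_\ell$. By (7), the other sizes in $A'$ sum to more than $1-1/r$. There are at most $r-1$ of them, and each is at most $z_2$, so $z_2>1/r$. Therefore $L^-(A',\pi_\ell)>1$. By monotonicity, $L^-(A'\cup\{u\},\psi_u)>1$. Since $\psi(A'\cup\{u\})=\psi_u$, Lemma 1 completes the proof. ∎

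**Lemma 6 (Pools of good tasks):** If $P\subseteq V$ consists of at least $5rK^*$ tasks, all of them good, then Probe$(P,V)$ returns a feasible set with at least $r$ tasks.

*Proof:* Suppose that every call to Grow returns fewer than $r$ tasks. Then step 1 of Probe is executed more than $5K^*$ times. From each of the disjoint sets found in that step, select a task with the least critical penalty rate. Six of the selected tasks belong to one class. Let $\ell$ be the earliest of these six, and let $A$ be its set. The other five are light and are still in $P\setminus A$ when $A$ is found. Thus Lemma 5 applies.

Let $A'$ be the set obtained by applying Lemma 4 to $A$ and $\ell$. Consider the set $X$ formed for the pair $(\ell,A')$. By Lemma 4, it contains every follower of $\ell$. By Lemma 5, it satisfies $\psi(X)\ge\pi_\ell$.

Let $B$ be returned by Grow$(X,\{\ell\})$. It is feasible and contains $\ell$, and it satisfies $|B|<r$ and $\psi(B)\ge\pi_\ell$. Apply Lemma 4 again to obtain $B'$. Since $\ell$ is good, at least three of its followers lie in $X\setminus B$. Adding $|B\setminus B'|+1$ of them to $B'$ gives a set that passes every trial. This set was tried in the last iteration of Grow, which contradicts termination at $B$. ∎

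**Theorem 7 (Anonymous feedback):** The following statements hold under anonymous feedback.

i) Algorithm 3 returns a packing with at most $(2+84\sqrt{N/h})K^*$ bins.

ii) It makes $O(4^hN^{16}+16^h)$ trials, and its other computations take $2^{O(h)}N^{O(1)}$ time.

iii) There is an absolute constant $c$ such that, for all $Q\ge N^c$, the best factor achievable with $Q$ trials is
$$\Theta\Big(1+\sqrt{N/\log Q}\Big),$$
for both deterministic and randomized algorithms.

*Proof:* Every output bin is feasible. Consider a bin with $b\ge1$ tasks that is output in step 5 when $|V|=n\ge4h$. Put
$$r=b+1,\qquad x=rK^*,\qquad \beta=\lceil5x/h\rceil,\qquad v=\sqrt{nh}.$$
Note that $2h\le v\le n/2$. We claim that $v<21x$.

If $2h\beta>n$, then $n<10x+2h\le10x+n/2$. Hence $v\le n/2<10x$.

Otherwise step 3 uses this value of $\beta$. Its batches cover more than $n/2$ tasks, so there are more than $n/(2\beta)$ blocks. No batch has $h$ blocks free of bad tasks, since by Lemma 6 their union would yield a bin with at least $r$ tasks. Thus more than half of the blocks contain a bad task. By (6),
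$$n<28x\beta\le28x\,(5x/h+1).$$
Multiplying by $h$ gives $v^2<140x^2+14xv$. Hence $v<(7+\sqrt{189})x<21x$, as claimed.

Since $r\le2b$, we obtain $b>\sqrt{nh}/(42K^*)$. It follows that
$$\sqrt n-\sqrt{n-b}\ge\frac{b}{2\sqrt n}>\frac{\sqrt h}{84K^*}.$$
Step 5 is therefore executed at most $84K^*\sqrt{N/h}$ times.

In step 6, the nonempty sets among $V\cap(A_k\setminus\{e_k\})$ and $V\cap\{e_k\}$ partition $V$. They all pass, by (5), Lemma 1, and the fact that singletons pass. This step thus adds at most $2K^*$ bins, which proves i).

An iteration of Grow makes $O(N^9)$ trials, so a call makes $O(N^{10})$. The sets $A$ in Probe are disjoint, so Probe considers $O(N^3)$ pairs $(\ell,A')$ and makes $O(N^{13})$ trials. Algorithm 3 calls Probe at most $4^hN^2$ times for each of at most $N$ bins. Step 6 makes at most $16^h$ trials, and its partition is found by dynamic programming over subsets. This proves ii).

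For iii), take $h=\lfloor(\log_2Q)/8\rfloor$. The number of trials is $O(\sqrt Q\,N^{16})$, which is at most $Q$ if $c$ is large enough. The upper bound follows from i). The lower bound follows from Theorem 3 and the fact that every factor is at least one. ∎

In particular, the best factor achievable with polynomially many trials is $\Theta(\sqrt{N/\log N})$, and it is attained in polynomial time. A constant factor requires $2^{\Omega(N)}$ trials.

## V. PACKING WITH NAMED FEEDBACK

### A. Problem description

Under *named feedback*, a failed trial also reveals the index of one skipped task. If several tasks are skipped, an adversary may choose which one is named. No time allocation or utility value is revealed.

### B. Approximate solution

The idea is to let each operator in turn keep the tasks she would serve if she were given all the remaining ones.

**Algorithm 4** Packing with named feedback

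1. Set $V\leftarrow\{1,\dots,N\}$.
2. Set $S\leftarrow V$.
3. While a trial on $S$ fails, delete the named task from $S$.
4. Output $S$ as a bin and set $V\leftarrow V\setminus S$. If $V\ne\emptyset$, go to step 2.

**Theorem 8 (Named feedback):** The following statements hold.

i) Algorithm 4 returns a packing with fewer than $\frac{10}{3}K^*$ bins, using at most $N^2$ trials.

ii) If a trial reveals all skipped tasks, then the same factor is achievable with one trial per bin.

*Proof:* Each bin requires at most $N$ trials. Deleting a task that is skipped by an optimal solution does not change the optimal value of (4). Hence each output bin $S$ is the set of tasks served by an optimal solution for the whole current set $V$. We use only this property to count the bins. If all skipped tasks are revealed, then one trial on $V$ yields such a set. That set is feasible, because the allocation remains optimal when restricted to it. Thus ii) follows from the same count.

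For $j\in A_k$, put $s_j=f_j^\dagger(p_k)$. At most $K^*$ output bins contain one of $e_1,\dots,e_{K^*}$. Call the other bins *ordinary*. For an ordinary bin $S$, define its load $s(S)=\sum_{j\in S}s_j$ and its slack $\sigma(S)=1-s(S)$. By (5), the loads sum to less than $K^*$. We will sum the identity
$$1=\tfrac43\,s(S)+\tfrac13\big(4\sigma(S)-1\big)\tag{8}$$
over the ordinary bins.

Let $S$ be ordinary with $\sigma(S)>0$, and let $t$ be its allocation. Then
$$\sum_{j\in S}\max\{t_j-s_j,0\}\ge\sigma(S).$$
Among the indices $k$ for which some $j\in S\cap A_k$ has $t_j>s_j$, choose one with the largest $p_k$, and *charge* $S$ to $k$. We claim that
$$s_i>\sigma(S)\quad\text{for every }i\in A_k\text{ that is packed after }S.\tag{9}$$
Indeed, all time allocated beyond the amounts $s_j$ has marginal utility below $p_k$. If $s_i\le\sigma(S)$, we can withdraw $s_i$ units of this time at a loss smaller than $p_ks_i$. By (2), giving them to the skipped task $i$ gains at least $p_ks_i$. This contradicts the optimality of $t$ for $V$.

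Let $S_0,\dots,S_d$ be the bins charged to $k$, in order of output. Choose a task of $A_k$ in each $S_a$, and let $x_a$ be its value of $s_j$. These tasks are distinct and differ from $e_k$, so $\sum_ax_a<1$. For $a<d$, equation (9) gives $\sigma(S_a)<\min\{x_{a+1},x_d\}$. Also, $\sigma(S_d)\le1-x_d$. If $d\ge1$, it follows that
$$\sum_{a=0}^d\sigma(S_a)\le1-x_d+\min\{1,d\,x_d\}\le1+\frac{d-1}{d}\le1+\frac d4 .$$
The bound $1+d/4$ also holds for $d=0$. Therefore
$$\sum_{a=0}^d\tfrac13\big(4\sigma(S_a)-1\big)\le\tfrac13\big(4+d-(d+1)\big)=1.$$

For an uncharged ordinary bin, the last term of (8) is negative. Summing (8) shows that there are fewer than $\frac43K^*+K^*$ ordinary bins. Adding the at most $K^*$ other bins completes the proof. ∎

The constant $10/3$ for this algorithm cannot be replaced by any number below $3$.

**Example 9 (A nearly tight instance):** Let $M\ge2$ and $w_k=10^{-k}$ for $k=1,\dots,M$. Choose sigmoid utilities with the following properties.

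- There are $M(M-1)$ identical *bulk* tasks. They have $f'\ge1$ on $[0,1/M]$, $f^\dagger(\psi_f)=1/M$, and $f'(t)<w_M$ for $t\ge1/M+1/(4M^2)$.
- For each $k$, task $u_k$ has $f'(0)\ge3w_k$, $w_k\le f'\le4w_k$ on $[0,1]$, and $f'(t)<2w_k$ for $t\ge1/(2M)$.
- For each $k$, task $v_k$ has $2w_k\le f'<3w_k$ on $[0,1/2]$, $f'<10w_k$ everywhere, $\psi_f=5w_k$, and $f^\dagger(\psi_f)=1$.

Consider an optimal allocation for $u_k$, $v_k$, and $M-1$ bulk tasks. Every served task must have the largest marginal utility. Since $u_k$ has marginal utility at least $w_k$, each bulk task receives less than $1/M+1/(4M^2)$. Hence $u_k$ and $v_k$ together receive more than $1/(2M)$. Their marginal utilities are below one, so each bulk task receives more than $1/M$, and the two together receive less than $1/2$. If either were skipped, its marginal utility would exceed that of the other. The set is therefore feasible, and $K^*\le M$.

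Now run Algorithm 4. While bulk tasks remain, they have the largest critical penalty rate, and (1) shows that every optimal solution serves exactly $M$ of them and nothing else. Afterwards, $v_1$ is served alone for the same reason. Next, $u_1$ is served alone, because its marginal utility on $[0,1]$ exceeds that of every other remaining task. The same happens for $k=2,\dots,M$, so the algorithm uses $3M-1$ bins.

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

We studied hybrid bin-packing for a supervisor who does not know the sigmoid utilities but can observe exactly optimizing operators. If she sees only whether a task was skipped, the best factor with $Q\ge N^c$ trials is $\Theta(1+\sqrt{N/\log Q})$. If she also learns the name of one skipped task, the factor $10/3$ is achievable with at most $N^2$ trials.

Several questions remain. The polynomial in Theorem 7 is large, and we have not determined the best factor for small trial budgets. The exact factor of Algorithm 4 lies between $3$ and $10/3$. Its guarantee relies on the operator solving the NP-hard problem (4), so it would be useful to treat operators who optimize only approximately. Another natural case is feedback that reveals how many tasks were skipped but not which ones.
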